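# A CLASSIFICATION OF THE REGULAR GRADIENT SCALINGS FOR WHICH THE DAI–YUAN CONJUGATE GRADIENT METHOD CONVERGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dai–Yuan method without restarts is studied when the gradient $g$ is replaced by a scaled gradient $P(g)$ that may depend nonlinearly on $g$. With exact line searches this is also the preconditioned Fletcher–Reeves method. Call $P$ regular if it is odd, is continuously differentiable away from the origin, and makes a uniformly acute angle with $g$. Two classifications are proved for regular scalings. First, with exact line searches the method minimizes every strictly convex quadratic, from every initial point and descent direction, if and only if $P$ points along the gradient of a positive function that is homogeneous of degree one. Sufficiency also holds for subgradients of an arbitrary norm. Second, in dimension $n\ge3$ the method is globally convergent under the strong Wolfe conditions if and only if $P(g)$ points along $Bg$ for a fixed symmetric positive definite $B$. For $n\ge4$, every other regular scaling fails on a smooth strongly convex function, even with exact line searches and the usual first direction. For $n\ge3$ the same failure occurs for every nonconstant componentwise scaling with continuous, even factors between two positive constants, such as the moving asymptote scaling with fixed radii.

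*2020 Mathematics Subject Classification.* Primary: 65K05; Secondary: 90C30, 65F08.

*Key words and phrases.* Conjugate gradient, nonlinear preconditioning, moving asymptotes, duality map, global convergence.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x),\qquad n\ge2,\tag{1}$$

for a smooth function $f$ with gradient $g(x)$. The Hessian, when it exists, is written $H(x)$.

Conjugate gradient (CG) methods generate $x_{k+1}=x_k+\alpha_kd_k$. Put $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. A scaled form of the Dai–Yuan (DY) direction [2] is

$$d_k=-P(g_k)+\beta_kd_{k-1},\qquad \beta_k=\frac{g_k^TP(g_k)}{d_{k-1}^Ty_{k-1}}.\tag{2}$$

The step size is usually required to satisfy the Wolfe conditions

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k,\tag{3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{4}$$

where we take $0<\delta<1/2$ and $\delta<\sigma<1$. The strong Wolfe conditions are (3) and

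$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{5}$$

If $P$ is a fixed symmetric positive definite matrix, then (2) is the DY method in other variables, and it converges globally. Zhou, Ni and Zeng [16] took $P(g)=\Lambda g$, where the diagonal matrix $\Lambda$ comes from a moving asymptote (MA) subproblem [14, 15] and itself depends on $g$. They proved global convergence after adding a test that discards $d_{k-1}$, and they proposed further study of the scaling technique. This raises the question of which nonlinear maps $P$ are compatible with the CG recurrence itself.

Related questions arise in several settings. Golub and Ye [5] and Notay [11] analysed CG variants whose preconditioner is applied inexactly. Knyazev and Lashuk [7] showed that a variable preconditioner can slow flexible CG to the steepest descent rate, and they observed numerically that the standard coefficient can do much worse. De Sterck and Winlaw [3] used nonlinear preconditioners in nonlinear CG. In a Banach space the natural $P$ is a duality map, and convergent methods with other coefficients were given by Herzog and Wollner [6] and Estatico et al. [4]. Powell [12] explained why the Fletcher–Reeves (FR) method can keep taking short steps. Recently, nonconvergence was proved for FR and DY in vector optimization [9], and for the DFP method on uniformly convex functions [8]. We know of no earlier necessary and sufficient condition on $P$.

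For regular scalings (Definition 2.1) we obtain two such conditions.

* On strictly convex quadratics, with exact line searches and an arbitrary first descent direction, convergence holds exactly when $P$ points along the gradient of a positive homogeneous function (Theorem 4.8). Convergence also holds for the duality map of any norm, including $P(g)=\operatorname{sign}(g)$ (Theorem 3.3).
* On general functions, under the strong Wolfe conditions, the criterion is the same if $n=2$. If $n\ge3$, only positive multiples of a fixed symmetric positive definite scaling remain. If $n\ge4$, this is forced already by smooth strongly convex functions, exact line searches and the usual first direction (Theorem 4.9).

In particular, for $n\ge3$ the global convergence of (2) characterizes the Euclidean norms among all norms that are $C^2$ away from the origin. Theorem 4.10 treats componentwise scalings that are only continuous. It shows that the test in [16] cannot simply be removed when the trust region radii are held fixed.

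## 2. The algorithm

**Definition 2.1.** A *scaling* is a map $P:\mathbb R^n\setminus\{0\}\to\mathbb R^n$ with $g^TP(g)>0$. It is *regular* if it is $C^1$, $P(-g)=-P(g)$, and for some $c_0>0$

$$g^TP(g)\ge c_0\|g\|\,\|P(g)\|.\tag{6}$$

A *gauge* is a function $N$ that is positive and $C^2$ on $\mathbb R^n\setminus\{0\}$ and satisfies $N(tg)=|t|N(g)$. It need not be convex. The scaling is of *gauge type* if $P(g)=c(g)\nabla N(g)$ for a gauge $N$ and scalars $c(g)>0$. It is of *linear type* if $P(g)=c(g)Bg$ for a symmetric positive definite $B$.

We write

$$Q(g)=\frac{P(g)}{g^TP(g)},\qquad\text{so that}\quad g^TQ(g)=1.$$

Gauge type means $Q=\nabla\log N$, and linear type is the case $N(g)^2=g^TBg$. For example, $P(g)=(|g_i|^{q-2}g_i)_i$ with $2<q<\infty$ is regular and of gauge type, but not of linear type.

**Algorithm SDY**

**Step 1** *Initialization.* Choose $x_0$ and $d_0$ with $g_0^Td_0<0$. Set $k=0$.

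**Step 2** *Line search.* Find a Wolfe step or an exact step $\alpha_k$, and set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 3** *Termination.* Increase $k$ by one. If $g_k=0$, stop.

**Step 4** *New direction.* Compute $d_k$ by (2) and return to Step 2.

A run has the *standard start* if $d_0=-P_0(g_0)$, where $P_0$ is either the identity, as in [16], or $P$. All results hold for either choice. With exact steps and $d_0=-P(g_0)$ we have $\beta_k=g_k^TP(g_k)/g_{k-1}^TP(g_{k-1})$, which is the preconditioned FR formula.

A run *stalls* if it is infinite and $\inf_k\|g_k\|>0$. We denote by $\mathcal S$ the class of strongly convex $C^\infty$ functions on $\mathbb R^n$ with bounded Hessian.

**Lemma 2.2.** *Every $d_k$ is a descent direction. The vectors $v_k=-d_k/g_k^Td_k$ satisfy $g_k^Tv_k=-1$ and*

$$v_k=v_{k-1}-(1+g_k^Tv_{k-1})Q(g_k).\tag{7}$$

*Proof.* If $d_{k-1}$ is a descent direction, then (4) gives $\beta_k>0$. As in [2, 16], formula (2) gives $g_k^Td_k=\beta_kg_{k-1}^Td_{k-1}<0$. Dividing (2) by $-g_k^Td_k$ yields $v_k=v_{k-1}-(v_{k-1}^Ty_{k-1})Q(g_k)$, which is (7). ∎

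For convex $f$, a run with exact steps, or *exact run*, is therefore a sequence with

$$x_{k+1}=x_k+t_kv_k,\quad g_k^Tv_k=-1,\quad g_{k+1}^Tv_k=0,\quad v_{k+1}=v_k-Q(g_{k+1}).\tag{8}$$

We allow its index to begin at any integer $K$. The substitution $x=S\tilde x$, with $\tilde P(\tilde g)=S^{-1}P(S^{-T}\tilde g)$, preserves (8), the classes in Definition 2.1, and the differential form $Q(g)^Tdg$.

## 3. Convergence analysis

For general objective functions we use the customary hypotheses.

**Assumptions.**

**A1** $f$ is bounded below, and it is $C^1$ on a neighbourhood of $\{x:f(x)\le f(x_0)\}$.

**A2** The gradient is Lipschitz continuous on that neighbourhood.

In our notation the Zoutendijk condition (see [2]) reads as follows.

**Lemma 3.1.** *Under A1 and A2, every infinite run with Wolfe steps satisfies $\sum_k\|v_k\|^{-2}<\infty$.*

Part (i) of the next theorem is the result of Dai and Yuan.

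**Theorem 3.2.** *Under A1 and A2, a run does not stall in either of the following cases:*

(i) *$P$ is of linear type and the steps satisfy the Wolfe conditions;*

(ii) *$n=2$, $P$ is of gauge type and the steps satisfy the strong Wolfe conditions.*

*Proof.* Suppose that the run stalls. Then $Q_k=Q(g_k)$ is bounded, because $Q$ is homogeneous of degree $-1$. By Lemma 3.1 it suffices to show that $\|v_k\|^2=O(k)$. Put $l=g_k^Tv_{k-1}$.

(i) From (7),

$$v_k^TB^{-1}v_k=v_{k-1}^TB^{-1}v_{k-1}+\frac{1-l^2}{g_k^TBg_k},$$

and the last term is bounded above.

(ii) Let $J$ be the rotation through a right angle and let $\nu(v)=N(Jv)^2$. This function is comparable to $\|v\|^2$ and has a Lipschitz gradient. The vector $p=v_{k-1}-lQ_k$ is orthogonal to $g_k$, so $Jp$ is parallel to $g_k$. Hence $\nabla\nu(p)$ is parallel to $J^TQ_k$ and orthogonal to $Q_k$. Since $v_{k-1}=p+lQ_k$, $v_k=p-Q_k$ and $|l|\le\sigma$, we obtain $|\nu(v_k)-\nu(v_{k-1})|\le C\|Q_k\|^2$. ∎

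On quadratics a different argument works in every dimension. It uses a discrete analogue of Joachimsthal's integral for geodesics on an ellipsoid.

**Theorem 3.3.** *Suppose that $P$ is of gauge type, or that $P(g)$ is a positive multiple of some subgradient at $g$ of a fixed norm $N$. Then every exact run on a strictly convex quadratic reaches or converges to the minimizer.*

*Proof.* Take $f(x)=\frac12x^TAx$, and put $a_k=v_k^TAv_k$. Then

$$t_k=\frac1{a_k},\qquad y_k=\frac{Av_k}{a_k},\qquad f(x_k)-f(x_{k+1})=\frac1{2a_k}.$$

Suppose that $f(x_k)$ decreases to a positive limit. Then $\sum\|v_k\|^{-2}<\infty$, and the $g_k$ lie in a compact set not containing $0$. Write $N_k=N(g_k)$ and $Q_k=Q(g_k)=p_k/N_k$, where $p_k$ is the gradient or the chosen subgradient of $N$. The $p_k$ are bounded, and $g_k^Tp_k=N_k$.

Substitute first $v_{k-1}=v_k+Q_k$, and then $v_k=v_{k-1}-Q_k$, in $v_k^TAv_{k-1}$. This gives

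$$a_k\,g_{k+1}^TQ_k=a_{k-1}\,g_{k-1}^TQ_k.$$

Define

$$I_k=a_kN_kN_{k+1},\qquad e_k=N_{k+1}-g_{k+1}^Tp_k,\qquad e_k'=N_k-g_k^Tp_{k+1}.$$

The identity becomes

$$I_k\Big(1-\frac{e_k}{N_{k+1}}\Big)=I_{k-1}\Big(1-\frac{e'_{k-1}}{N_{k-1}}\Big).\tag{9}$$

We claim that $\sum(|e_k|+|e_k'|)<\infty$. For a gauge, both terms are $O(\|y_k\|^2)=O(\|v_k\|^{-2})$ by Taylor's theorem. For a norm, both are nonnegative and $e_k+e_k'=y_k^T(p_{k+1}-p_k)$. Summation by parts gives

$$\sum_{k=1}^j(e_k+e_k')=y_j^Tp_{j+1}-y_0^Tp_1-\sum_{k=1}^j(y_k-y_{k-1})^Tp_k.$$

The map $v\mapsto Av/v^TAv$ has derivative $O(\|v\|^{-2})$, and the increments of $v_k$ are bounded. Hence $\|y_k-y_{k-1}\|=O(\|v_k\|^{-2})$, which proves the claim.

By (9), $I_k$ is bounded. Thus $a_k$ is bounded, contrary to $\sum1/a_k<\infty$. ∎

## 4. Counterexamples

In this section $P$ is regular unless stated otherwise. When $\|v_k\|$ is large, (8) resembles the system

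$$\dot x=\frac{v}{v^TH(x)v},\qquad \dot v=-Q(g(x)),\qquad g(x)^Tv=0.\tag{10}$$

We consider it where $g\ne0$ and $v^THv>0$. The two differential equations preserve the constraint, and $f$ is constant along solutions.

Let $f$ be even. A *cycle with multiplier* $\lambda>0$ is a solution on an interval $[t_0,t_1]$ such that

$$x(t_1)=-x(t_0),\qquad v(t_1)=-\lambda v(t_0).$$

We first construct cycles with $\lambda\ne1$, and then prove that they are followed by exact runs.

**Lemma 4.1.** *The reversed solution $(x(-t),-v(-t))$ of a cycle is a cycle with multiplier $1/\lambda$. Moreover,*

$$\log\lambda=\frac12\int_{t_0}^{t_1}\frac{D^3f(x)[\dot x,\dot x,\dot x]}{\dot x^TH\dot x}\,dt-\int_{t_0}^{t_1}Q(g)^T\dot g\,dt.\tag{11}$$

*Proof.* The first statement follows by substitution. For the second, differentiate $\frac12\log(v^THv)$ along (10), and use $\dot g=Hv/v^THv$ and $H(-x)=H(x)$. ∎

**Lemma 4.2.** *Let $f_0(x)=\frac12x^TA_0x$, where $A_0$ is positive semidefinite of rank two. There is an open neighbourhood $\mathcal U$ of $f_0$, in the $C^3$ norm on a large ball, such that each even $C^\infty$ function $f\in\mathcal U$ has a cycle on $\{f=1/2\}$ depending continuously on $f$. The projection of this cycle on the range of $A_0$ makes half a turn about the origin, with nonzero angular velocity.*

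*Proof.* Change variables so that $x=(r\cos\varphi,r\sin\varphi,\xi)$ with $\xi\in\mathbb R^{n-2}$ and $f_0=r^2/2$. Over a bounded range of $\xi$, the level set of a nearby $f$ is a graph $r=r(\varphi,\xi)$.

Use $\varphi$ as the parameter in (10). Then $v$ is a positive multiple of $x'$ and satisfies the linear equation $v'=-(v^THx')Q$. Equivalently,

$$x''=\kappa x'-(x'^THx')Q(g(x)),$$

where the scalar $\kappa$ is determined by the choice of parameter. This is an equation $\xi''=\Xi_f(\varphi,\xi,\xi')$. Its right side involves $Q$ and derivatives of $f$ up to order two. It therefore depends continuously, in $C^1$ on compact sets, on $f\in C^3$.

Since $f$ is even, a solution on $[0,\pi]$ is a cycle if its initial value is a zero of the map

$$(\xi,\xi')(0)\longmapsto(\xi,\xi')(0)+(\xi,\xi')(\pi).$$

For $f_0$ the equation is $\xi''=q(\varphi)\xi'-Q_\perp(\varphi)$. Here $q$ and $Q_\perp$ are the angular component and the last $n-2$ components of $Q(\cos\varphi,\sin\varphi,0)$. The displayed map is then affine. Its linear part is block triangular, with diagonal blocks $2I$ and $(1+\exp\int_0^\pi q)I$. So it has a unique, nondegenerate zero, and the implicit function theorem applies. We normalize by $\|v(t_0)\|=1$. If $n=2$, there is no equation to solve. ∎

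A *half-ellipse* is an arc from $g$ to $-g$ of a plane ellipse centred at the origin.

**Lemma 4.3.** *Let $P$ be a continuous odd scaling satisfying (6). Suppose that $\int Q(g)^Tdg=0$ on every half-ellipse. Then $Q(tg)=Q(g)/t$ for $t>0$. If $P$ is regular, it is of gauge type.*

*Proof.* In polar coordinates on any plane through the origin,

$$Q^Tdg=\frac{dr}r+q(r,\varphi)\,d\varphi.$$

The function $q$ is continuous and $\pi$-periodic in $\varphi$, and it is bounded by (6). For integers $j$ put

$$q_j(s)=\int_0^\pi q(s^{-1/2},\varphi)e^{-2ij\varphi}\,d\varphi.$$

Apply the hypothesis to the ellipses $r^{-2}=a+b\cos2(\varphi-\varphi_0)$ with $|b|<a$. Multiplying by $e^{-2ij\varphi_0}$ and integrating in $\varphi_0$ gives

$$\int_0^\pi q_j(a+b\cos2\varphi)e^{2ij\varphi}\,d\varphi=0.$$

Mollifications of $q_j$ satisfy the same identity on their domains. Differentiating $|j|$ times in $b$ at $b=0$ shows that their derivatives of order $|j|$ vanish. They are thus bounded polynomials on a half-line, hence constants. So each $q_j$ is constant, and $q$ is independent of $r$. As the plane is arbitrary, the first assertion follows.

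Now let $P$ be regular, and let $\vartheta$ be the restriction of $Q^Tdg$ to the unit sphere. We show that $\vartheta$ is exact; for smooth forms this is a theorem of Michel [10]. If $n=2$, exactness is immediate from the hypothesis.

Let $n\ge3$. On any great two-sphere write $d\vartheta=\kappa\,d\mathrm{Area}$. The antipodal map preserves $\vartheta$ and reverses orientation, so $\kappa$ is odd. By Stokes' theorem its integral over each hemisphere is zero. Funk's theorem states that a continuous odd function on $S^2$ with this property vanishes (see [13]). Hence $\vartheta$ is closed, and it is exact because the sphere is simply connected.

Write $\vartheta=d\phi$. The function $\phi$ is even by the hypothesis. Then $N(g)=\|g\|\exp\phi(g/\|g\|)$ is a gauge with $Q=\nabla\log N$. ∎

The next lemma is a version, without convexity, of Blaschke's characterization of ellipsoids by plane shadow boundaries.

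**Lemma 4.4.** *Let $N$ be a gauge on a space of dimension at least three. If $N^2$ is not quadratic, there is a two-dimensional subspace $\Pi$ such that $\nabla N(\Pi\setminus\{0\})$ spans at least three dimensions.*

*Proof.* Suppose that no such $\Pi$ exists. Put $\Psi=N^2$ and $B_g=\nabla^2\Psi(g)$. At a minimizer of $\Psi(g)/\|g\|^2$ the matrix $B_g$ is positive definite. It is therefore positive definite on a nonempty open set $O$.

Let $g\in O$ and let $\Pi=\operatorname{span}(g,h)$ be a plane. The span of $\nabla\Psi(\Pi)$ contains $B_g\Pi$, so it equals $B_g\Pi$. Consequently $\nabla\Psi(h)^T\Omega h=0$ for every $h$ and every $\Omega$ in

$$\mathfrak a_g=\{\Omega:\ B_g\Omega\text{ is skew-symmetric},\ \Omega g=0\}.$$

Thus the maps $e^{t\Omega}$ preserve $\Psi$.

The linear maps preserving $\Psi$ form a compact group. Choose coordinates in which this group consists of orthogonal matrices. Then $\mathfrak a_g$ consists of skew-symmetric matrices annihilating $g$. By a dimension count it contains all of them. It follows that $\nabla\Psi(h)\in\operatorname{span}(g,h)$ for all $g\in O$ not parallel to $h$.

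Since the dimension is at least three, $\nabla\Psi(h)$ is parallel to $h$. Hence $\Psi$ is a multiple of $\|h\|^2$, a contradiction. ∎

We write $\pi_E$ for the orthogonal projection on a subspace $E$.

**Lemma 4.5.** *Let $\Pi\subseteq E$ be subspaces with $\dim\Pi=2$. Suppose that either*

(i) *$\int Q^Tdg\ne0$ on some half-ellipse in $\Pi$; or*

(ii) *$P$ is of gauge type and $\pi_EP(\Pi\setminus\{0\})$ spans at least three dimensions.*

*Then for each $\eta\in(0,1)$ there is an even $C^\infty$ function $F=F\circ\pi_E$, in a neighbourhood given by Lemma 4.2, whose cycle has multiplier $\lambda\ne1$. It satisfies*

$$(1-\eta)A\preceq\nabla^2F\preceq(1+\eta)A\tag{12}$$

*for a positive semidefinite $A$ with range $E$. In case (i), $F$ is quadratic.*

*Proof.* (i) The ellipse equals $\{A_0x:x^TA_0x=1\}$ for some positive semidefinite $A_0$ with range $\Pi$. By (11), the cycle of $\frac12x^TA_0x$ has $\lambda\ne1$. The same holds for $A=A_0+\epsilon\pi_E$ with small $\epsilon>0$.

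(ii) Take $A=\pi_\Pi+\epsilon\pi_E$. Join the cycle of $\frac12x^TAx$ to its negative and project on $E$. This gives an embedded closed $C^3$ curve $X$. Parametrize it by arc length $s$ in the metric $A$, so that $X(s+\ell)=-X(s)$, where $2\ell$ is its length.

For small $\epsilon>0$, the curve lies in no two-dimensional subspace. Otherwise $\pi_Ev$ and its derivative $-\pi_EQ(g)$ would lie in that subspace. This contradicts (ii), because the gradients along the closed curve tend to the unit circle of $\Pi$ as $\epsilon\to0$. Fix such an $\epsilon$.

For a smooth, compactly supported function $\psi$ on $E$ put

$$L(\psi)=\oint D^3\psi(X)[X',X',X']\,ds.$$

Both $(\psi\circ X)'''$ and $(\nabla\psi(X)^TX'')'$ have integral zero. Expanding them gives

$$L(\psi)=2\oint\nabla\psi(X)^TX'''\,ds.$$

We claim that $L(\psi)\ne0$ for some even $\psi$. By symmetry $L$ vanishes on odd functions. If the claim were false, the last integral would vanish for all smooth $\psi$, and by approximation for all $C^1$ functions.

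Take $\psi=\chi\rho$, where $\chi$ is any cutoff supported near a point of the curve and $\rho$ vanishes on the curve there. The gradient of $\rho$ at that point can be any normal vector. Hence $X'''$ is parallel to $X'$, and $X'\wedge X''$ is constant. This constant is nonzero because the curve is closed. So $X'$ lies in a fixed two-dimensional subspace, and so does $X(s)=-\frac12\int_s^{s+\ell}X'$. This contradiction proves the claim.

For such a $\psi$, let $F(x)=\frac12x^TAx+\theta\psi(\pi_Ex)$. The second integral in (11) is zero, since $Q=\nabla\log N$ and $N$ is even. Also $D^3F=\theta D^3(\psi\circ\pi_E)$, and the cycle depends continuously on $\theta$. Therefore

$$\log\lambda=\tfrac14\theta L(\psi)+o(\theta).$$

Every sufficiently small $\theta\ne0$ has the required properties. ∎

Fix $F$ as in Lemma 4.5, and for small $\varepsilon\ge0$ put

$$f_\varepsilon(x)=F(x)+\frac\varepsilon2\|x-\pi_Ex\|^2.$$

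After reversal if necessary, the cycles of these functions have $\lambda>1$. Translate time so that $t_1=\lambda t_0$. Extend each cycle to a solution for all $t>0$ by $x(\lambda t)=-x(t)$ and $v(\lambda t)=-\lambda v(t)$. Then

$$\zeta_\varepsilon(\tau)=\big(x(e^\tau),\,e^{-\tau}v(e^\tau)\big)$$

has period $T_\varepsilon=2\log\lambda$. It satisfies $g(x)^Tw=0$ and solves $z'=V(z)$, where $z=(x,w)$ and

$$V(x,w)=\Big(\frac{(1+g(x)^Tw)\,w}{w^TH(x)w},\ -w-Q(g(x))\Big).\tag{13}$$

To an exact run we attach the points $z_k=\big(x_k,(v_k+Q(g_k))/k\big)$. The proof below uses the Lyapunov–Perron method; see [1] for related shadowing results with decreasing steps.

**Lemma 4.6.** *There is $a\in(0,1)$ with the following properties.*

(i) *$F$ has an exact run, indexed by $k\ge K$, with $z_k-\zeta_0(\log k)=o(k^{-a})$. This run stalls, its iterates are bounded, $\|v_k\|\to\infty$, and $t_k=O(k^{-2})$.*

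(ii) *Given any exact run of $F$ with $z_k-\zeta_0(\log k)=o(k^{-a})$, there are, for small $\varepsilon$, exact runs of $f_\varepsilon$ with the same indices such that $z_k^\varepsilon\to z_k$ for each $k$ as $\varepsilon\to0$. They satisfy $\|z_k^\varepsilon-\zeta_\varepsilon(\log k)\|\le k^{-a}$ for $k\ge K'$, where $K'$ is independent of $\varepsilon$.*

*Proof.* We first extend one step of the method to a full neighbourhood of the periodic orbit. Given $z=(x,w)$ and $h=1/k$, put

$$\tilde w=w-hQ(g(x)),\qquad \Phi_k(z)=\Big(x+hs\tilde w,\ \frac{\tilde w}{1+h}\Big),\tag{14}$$

where $s$ solves

$$s\int_0^1\tilde w^TH(x+\theta hs\tilde w)\tilde w\,d\theta=1+g(x)^Tw.$$

By (12) and the implicit function theorem, $s$ is unique, positive and $C^1$ in $(z,h,\varepsilon)$ for $z$ near the orbit and small $h$. Hence $\Phi_k(z)=z+hW(z,h)$, where $W$ is $C^1$ and $W(z,0)=V(z)$.

The new point $x_+$ satisfies $g(x_+)^T\tilde w=(1+h)g(x)^Tw$. So $\Phi_k$ preserves $g(x)^Tw$. When this quantity is zero, (14) is precisely (8), with $v_k=k\tilde w$ and $t_k=s/k^2$. In particular, every orbit of the maps $\Phi_k$ that approaches $\zeta_\varepsilon$ is an exact run.

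Let $Y(\tau)$ be the fundamental matrix of (13) linearized along $\zeta_\varepsilon$, with $Y(0)=I$. Put $Y_k=Y(\log k)$. For $u_k=z_k-\zeta_\varepsilon(\log k)$ the recurrence reads

$$u_{k+1}=Y_{k+1}Y_k^{-1}u_k+r_k(u_k).$$

Since $\zeta_\varepsilon$ is $C^2$, we have $r_k(0)=O(k^{-2})$. On $\|u\|\le k^{-a}$, both $D\Phi_k$ and $Y_{k+1}Y_k^{-1}$ equal $I+DV(\zeta_\varepsilon(\log k))/k+o(1/k)$. So $r_k$ has Lipschitz constant $o(1/k)$ there. These estimates are uniform in small $\varepsilon$.

Choose $a\in(0,1)$ so that, at $\varepsilon=0$, the matrix $Y(T_0)$ has no eigenvalue of modulus $e^{-aT_0}$. Let $\Sigma$ be the spectral projection of $Y(T_\varepsilon)$ for the eigenvalues inside that circle. It is continuous in $\varepsilon$. Define

$$G(k,j)=\begin{cases}Y_k\Sigma Y_j^{-1},&k\ge j,\\-Y_k(I-\Sigma)Y_j^{-1},&k<j.\end{cases}$$

Periodicity and the spectral gap give constants $C,b>0$, uniform in small $\varepsilon$, with

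$$\|G(k,j)\|\le C(j/k)^a\min(j/k,k/j)^b.\tag{15}$$

Consider the equation

$$u_k=G(k,K')p+\sum_{j\ge K'}G(k,j+1)r_j(u_j),\qquad k\ge K',\tag{16}$$

in the norm $\sup_kk^a\|u_k\|$. The sums $\sum_jj^{-1}\min(j/k,k/j)^b$ are bounded in $k$. Hence there is $c_1\in(0,1)$ such that the right side of (16) is a contraction of the unit ball whenever $K'$ is large and $\|p\|\le c_1K'^{-a}$. Its fixed point solves the recurrence.

Conversely, every solution of the recurrence in the unit ball satisfies (16) with $p=u_{K'}$. Indeed, the difference of the two sides has the form $Y_kc$ with $\Sigma c=0$ and is $O(k^{-a})$. The spectral gap forces $c=0$.

Taking $p=0$, and a slightly larger admissible exponent in place of $a$, proves (i).

For (ii), choose $K'$ large, so that the given run has $\|u_k\|\le c_1k^{-a}$ for $k\ge K'$. Solve (16) for $f_\varepsilon$ with $p=u_{K'}$. By (15) and dominated convergence, every termwise limit point of these solutions as $\varepsilon\to0$ solves (16) for $F$. By uniqueness it is the given run.

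It remains to extend the new runs backwards through finitely many steps. We have $v_k=v_{k+1}+Q(g_{k+1})$, and $x_k$ is the unique point of the line $x_{k+1}+\mathbb Rv_k$ where $g^Tv_k=-1$. Along the given run $v_k^TAv_k>0$, since $g_k\in E$ and $g_k^Tv_k=-1$. By (12), these operations are continuous in the data and in $\varepsilon$. ∎

The following lemma supplies the standard start. Put $Q_0(g)=P_0(g)/g^TP_0(g)$.

**Lemma 4.7.** *Let $P$ be a continuous scaling.*

(i) *For each $\rho>0$ there is $R(\rho)$ such that every $v$ with $\|v\|>R(\rho)$ equals $-Q_0(\hat g)$ for some $0<\|\hat g\|\le\rho$.*

(ii) *Let $f\in\mathcal S$ have a stalled exact run $(x_k,v_k)_{k\ge K}$. Suppose that $C,c>0$, that $\|v_K\|>R(c/(2C))$, and that for each $j>K$ there is a number $S$ with*

$$\|x_j-x_K-Sv_K\|\le C,\qquad f(x_K)-f(x_j)\le S-c.\tag{17}$$

*Then some $\tilde f\in\mathcal S$ has a stalled exact run with the standard start.*

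*Proof.* (i) The map $\Gamma(g)=Q_0(g)/\|Q_0(g)\|^2$ satisfies $\|\Gamma(g)\|\le\|g\|$, so it extends continuously by $\Gamma(0)=0$. For every small vector $p$ we have $g^T(\Gamma(g)-p)>0$ on $\|g\|=\rho$. By Brouwer's theorem $\Gamma(g)=p$ has a solution in the ball. Take $p=-v/\|v\|^2$.

(ii) Choose $\hat g$ with $Q_0(\hat g)=-v_K$ and $\|\hat g\|\le c/(2C)$. Then $\hat g^Tv_K=-1$, and (17) gives

$$f(x_j)-f(x_K)-\hat g^T(x_j-x_K)\ge c/2\qquad(j>K).$$

Put

$$\phi(x)=f(x_K)+\frac c4+\hat g^T(x-x_K)+\frac\mu2\|x-x_K\|^2.$$

The iterates are bounded. So for small $\mu>0$, the difference $\phi-f$ is at most $-c/8$ at all later iterates, and it tends to $-\infty$ at infinity.

Let $\chi$ be smooth and convex, with $\chi(t)=\max(t,0)$ for $|t|\ge c/16$. Set $\tilde f=f+\chi(\phi-f)$. Then $\nabla^2\tilde f\succeq(1-\chi')H+\chi'\mu I$, and $\tilde f=f$ outside a compact set. Hence $\tilde f\in\mathcal S$.

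Its gradient is $\hat g$ at $x_K$ and $g_j$ at $x_j$ for $j>K$. The standard start at $x_K$ thus gives the vector $v_K$, and (8) continues to hold. ∎

Condition (17) will come from a symmetry of the method. Suppose that a convex function $F$ is constant in the direction of a unit vector $e$, and has an exact run with bounded iterates and $\sum t_k<\infty$. For every real $U$,

$$\hat x_k=x_k-U\Big(\sum_{j\ge k}t_j\Big)e,\qquad \hat v_k=v_k+Ue\tag{18}$$

is again an exact run, with the same gradients.

The run (18) satisfies (17) with $S=\sum_{K\le k<j}t_k$ and with constants $C,c$ *independent of $U$*. Indeed, $U$ cancels from $\hat x_j-\hat x_K-S\hat v_K$. Also $F(x_k)-F(x_{k+1})<t_k$ for each $k$, because the slope rises from $-1$ to $0$ along the step. We may thus take $c=t_K-F(x_K)+F(x_{K+1})$.

We can now prove the classifications.

**Theorem 4.8.** *Let $n\ge2$ and let $P$ be regular. Algorithm SDY with exact steps minimizes every strictly convex quadratic, from every initial point and every initial descent direction, if and only if $P$ is of gauge type.*

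*Proof.* Sufficiency is Theorem 3.3. If $P$ is not of gauge type, Lemma 4.3 shows that Lemma 4.5(i) applies with $E=\mathbb R^n$. Lemma 4.6(i) gives a stalled run on the resulting quadratic. ∎

**Theorem 4.9.** *Let $P$ be regular, and fix $0<\delta<1/2$ and $\delta<\sigma<1$. Consider the following statements.*

(a) *For every $f$ satisfying A1 and A2, no run with the standard start and strong Wolfe steps stalls.*

(b) *For every $f\in\mathcal S$, no exact run stalls, whatever its initial descent direction.*

(c) *For every $f\in\mathcal S$, no exact run with the standard start stalls.*

*If $n=2$, each of (a) and (b) holds if and only if $P$ is of gauge type. If $n\ge3$, each of (a) and (b) holds if and only if $P$ is of linear type. If $n\ge4$, then (c) also holds if and only if $P$ is of linear type.*

*Proof.* Exact steps on a member of $\mathcal S$ satisfy the strong Wolfe conditions for some constants. So sufficiency follows in all cases from Theorem 3.2.

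*Necessity in (b).* Suppose that $P$ is not of the stated type. By Lemma 4.3 or Lemma 4.4, Lemma 4.5 applies with $E=\mathbb R^n$. Then $F\in\mathcal S$, and Lemma 4.6(i) gives a stalled exact run.

*Necessity in (a).* In the same construction, choose $\eta$ so that $(1-\eta)/(2(1+\eta))\ge\delta$. With $a_k=v_k^TAv_k$, inequality (12) gives

$$t_k\ge\frac1{(1+\eta)a_k},\qquad F(x_k)-F(x_{k+1})\ge\tfrac12(1-\eta)a_kt_k^2\ge\delta t_k.$$

Thus the steps satisfy (3) and (5).

Since $\|v_k\|\to\infty$, Lemma 4.7(i) lets us discard initial terms and assume that $v_K=-Q_0(\hat g)$. Add to $F$ a smooth function supported in a small ball about $x_K$, with value zero and gradient $\hat g-g_K$ at $x_K$. The ball can be chosen to miss all later iterates, because $F(x_j)\le F(x_{K+1})<F(x_K)$ for $j>K$. The new function satisfies A1 and A2, and the run now has the standard start. As $\hat g^Tv_K=-1$, conditions (3) and (5) are unchanged.

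*Necessity in (c).* Let $n\ge4$ and suppose that $P$ is not of linear type. We first check that Lemma 4.5 applies with a hyperplane $E=e^\perp$.

If $P$ is not of gauge type, take a hyperplane containing a half-ellipse with nonzero integral. If $P$ has gauge $N$, then $N^2$ is not quadratic on some hyperplane $E$. Otherwise it would satisfy the parallelogram law and be quadratic on $\mathbb R^n$. Lemma 4.4, applied in $E$, then gives hypothesis (ii) of Lemma 4.5.

Take the run of Lemma 4.6(i) and transform it by (18). Choose $U$ so large that $\|\hat v_K\|>R(c/(8C))$. The points $z_k$ change by $O(1/k)$, so Lemma 4.6(ii) applies to the transformed run. It gives stalled runs of the functions $f_\varepsilon\in\mathcal S$ for small $\varepsilon>0$.

The closure of $X=\{\hat x_j:j>K\}$ contains the $x$-component of the orbit $\zeta_0$, and the orbits $\zeta_\varepsilon$ converge to that orbit. By Lemma 4.6(ii),

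$$\sup_{j>K}\operatorname{dist}(x_j^\varepsilon,X)\to0,\qquad (x_K^\varepsilon,v_K^\varepsilon)\to(\hat x_K,\hat v_K).$$

The numbers $S$ used for (18) are bounded. Hence, for small $\varepsilon>0$, the new run satisfies (17) with constants $2C$ and $c/2$. Lemma 4.7(ii) completes the proof. ∎

Finally we return to moving asymptotes. With fixed radii, the $i$-th diagonal entry in [16] is a continuous function of $|g_i|$, confined to an interval $[m,M]$ with $m>0$. It need not be differentiable, so we give a direct argument.

**Theorem 4.10.** *Let $P(g)=(\gamma_i(g_i)g_i)_{i=1}^n$, where the functions $\gamma_i:\mathbb R\to[m,M]$, $m>0$, are continuous, even and not all constant.*

(i) *If $n\ge2$, there is a strictly convex quadratic with a stalled exact run. For $n=2$, the runs from a nonempty open set of initial pairs $(x_0,d_0)$ stall.*

(ii) *If $n\ge3$, some $f\in\mathcal S$ has a stalled exact run with the standard start.*

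*Proof.* (i) Suppose that $\gamma_1$ is not constant. The first coordinate plane is invariant under $P$, and we work in it.

If $Q$ were homogeneous there, $\gamma_1(ta)/\gamma_2(tb)$ would be independent of $t>0$ for $a,b\ne0$. Letting $t\to0$ would show that $\gamma_1$ is constant. So by Lemma 4.3 some half-ellipse has a nonzero integral.

Change variables so that this ellipse is the unit circle, and take $F(x)=\frac12\|x\|^2$. Let $e_r,e_\varphi$ be the polar frame, and write $Q=(e_r+q(r,\varphi)e_\varphi)/r$. After a reflection if necessary, $-q(1,\cdot)$ has positive mean $3\mu$.

Let $x_k$ have polar coordinates $(r_k,\varphi_k)$, and write $v_k=(c_ke_\varphi-e_r)/r_k$. The point $x_{k+1}$ is the foot of the perpendicular from the origin to the search line. For $c_k>0$, relations (8) become

$$\varphi_{k+1}=\varphi_k+\arctan\frac1{c_k},\qquad r_{k+1}=\frac{r_k}{\sqrt{1+c_k^{-2}}},\qquad c_{k+1}=c_k-q(r_{k+1},\varphi_{k+1}).\tag{19}$$

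By continuity there are a smooth periodic function $\Theta$ and $\rho\in(0,1)$ such that $-q(r,\varphi)\ge2\mu+\Theta'(\varphi)$ for $|r-1|\le\rho$. Put $b_k=c_ke^{-\Theta(\varphi_k)}$. As long as the iterates lie in this annulus and $c_k$ is large,

$$\log\frac{b_{k+1}}{b_k}\ge\frac{2\mu}{c_k}-O(c_k^{-2})\ge\frac\mu{c_k}.$$

Thus $b_{k+1}\ge b_k+\mu e^{-\max\Theta}$, and $c_k$ is at least a fixed positive multiple of $c_0+k$. By (19), the total decrease of $\log r_k$ is then $O(1/c_0)$. If $|r_0-1|<\rho/2$ and $c_0$ is large, induction shows that the iterates never leave the annulus.

For $n>2$, return to the original variables and add $\frac12\sum_{i\ge3}x_i^2$ to $F$.

(ii) Regard the planar quadratic $F$, in the original variables, as a function on $\mathbb R^n$. Put $F_\infty=\lim F(x_k)$, so that $\sum_{j\ge k}t_j=2(F(x_k)-F_\infty)$. Apply (18) along the third coordinate axis, with $U$ large enough for Lemma 4.7(ii). The new iterates lie in the zero set of

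$$\omega(x)=x_3+2U(F(x)-F_\infty).$$

They therefore form an exact run, with unchanged values and gradients, of

$$f=F+\frac\varepsilon2\omega^2+\frac12\sum_{i>3}x_i^2.$$

In the first three variables the Hessian of $f$ is $(1+2U\varepsilon\omega)\nabla^2F+\varepsilon\nabla\omega\nabla\omega^T$. Since $\partial_3\omega=1$, it is positive definite on any prescribed ball for small $\varepsilon>0$.

Take two concentric balls containing the run, and choose $\varepsilon$ for the larger one. Cut $f$ off outside the larger ball. Then add a large multiple of a smooth convex radial function with bounded Hessian, which vanishes on the smaller ball and has a uniformly positive definite Hessian outside the larger one. This gives a member of $\mathcal S$ with the same run, and Lemma 4.7(ii) applies. ∎

## 5. Conclusions

For regular scalings, the unrestarted DY recurrence has two exact convergence criteria. Quadratics, with exact steps and arbitrary first descent directions, admit precisely the scalings of gauge type. General functions in three or more variables, under the strong Wolfe conditions, admit precisely those of linear type. A regular scaling of any other type therefore needs a restart or some other change of the method. The same holds for a nonconstant MA scaling with fixed radii.

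Several questions remain open. The necessity in Theorem 4.8 uses a freely chosen first direction, and statement (c) of Theorem 4.9 is not classified for $n\le3$. The general necessity proofs use oddness and differentiability, so they do not cover nonsmooth norms. Scalings that depend on the history of the iteration, such as MA scalings with updated radii, are outside our setting.

## REFERENCES

[1] M. Benaïm, Dynamics of stochastic approximation algorithms, in *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, Springer, 1999, 1–68.

[2] Y. Dai and Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, *SIAM Journal on Optimization*, 10 (1999), 177–182.

[3] H. De Sterck and M. Winlaw, A nonlinearly preconditioned conjugate gradient algorithm for rank-R canonical tensor approximation, *Numerical Linear Algebra with Applications*, 22 (2015), 410–432.

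[4] C. Estatico, S. Gratton, F. Lenti and D. Titley-Peloquin, A conjugate gradient like method for p-norm minimization in functional spaces, *Numerische Mathematik*, 137 (2017), 895–922.

[5] G. H. Golub and Q. Ye, Inexact preconditioned conjugate gradient method with inner-outer iteration, *SIAM Journal on Scientific Computing*, 21 (1999), 1305–1320.

[6] R. Herzog and W. Wollner, A conjugate direction method for linear systems in Banach spaces, *Journal of Inverse and Ill-posed Problems*, 25 (2017), 553–572.

[7] A. V. Knyazev and I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, *SIAM Journal on Matrix Analysis and Applications*, 29 (2007), 1267–1280.

[8] B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang, On the nonconvergence of the DFP method, preprint, arXiv:2608.21708, 2026.

[9] L. R. Lucambio Pérez and L. F. Prudente, On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization, preprint, arXiv:2611.37617, 2026.

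[10] R. Michel, Sur quelques problèmes de géométrie globale des géodésiques, *Boletim da Sociedade Brasileira de Matemática*, 9 (1978), 19–37.

[11] Y. Notay, Flexible conjugate gradients, *SIAM Journal on Scientific Computing*, 22 (2000), 1444–1460.

[12] M. J. D. Powell, Restart procedures for the conjugate gradient method, *Mathematical Programming*, 12 (1977), 241–254.

[13] B. Rubin, Inversion and characterization of the hemispherical transform, *Journal d'Analyse Mathématique*, 77 (1999), 105–128.

[14] K. Svanberg, The method of moving asymptotes—a new method for structural optimization, *International Journal for Numerical Methods in Engineering*, 24 (1987), 359–373.

[15] H. Wang and Q. Ni, A new method of moving asymptotes for large-scale unconstrained optimization, *Applied Mathematics and Computation*, 203 (2008), 62–71.

[16] G. Zhou, Q. Ni and M. Zeng, A scaled conjugate gradient method with moving asymptotes for unconstrained optimization problems, *Journal of Industrial and Management Optimization*, 13 (2017), 595–608.
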